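# Optimal rates for reconstructing initial conditions of the 3 dimensional wave equation from point values: $L^1$ smoothness classes in the energy and uniform norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the initial conditions of a free wave in $\mathbb R^3$, with known speed, can be recovered on a ball from $n$ exact point values, freely placed in space and in a bounded time interval. The initial position and speed are assumed to have $s+1$ and $s$ derivatives in $L^1$, in the Besov sense. We first construct three families of waves that vanish at any $n$ prescribed points. They give lower bounds for every reconstruction method. We then show that these bounds are attained, up to a factor $n^{o(1)}$, in two norms. In the energy norm, for $s>3/2$, the optimal exponent is $\min\{s/3,(s-1)/2,s-3/2\}$, whereas Gaussian process regression with a fixed kernel cannot exceed $s/3-1/2$. In $W^{1,\infty}\times L^\infty$, for $s>3$, it is $\min\{s/3-1/2,s-3\}$. For the intermediate $L^p$ norms, with $s>3-3/p$, we determine the exponent outside an interval of $s$ of length $2/p$, and to within $1/16$ inside it.

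## 1. Introduction

A sensor records a wave at finitely many instants, so every reconstruction of the source rests on finitely many numbers. Henderson, Noble and Roustant [9] treat this problem by Gaussian process regression (GPR), with kernels that solve the wave equation. In their Section 4.3, they bound the $L^p$ error on the wave by the $W^{1,p}\times L^p$ error on its initial conditions. They then measure initial condition errors numerically, for localized sources.

We ask how small this error can be made, by any method and any layout of $n$ observations. We measure smoothness in $L^1$, the scale that admits strongly localized sources. Propagation then has two competing effects. It spreads a small feature over a large sphere, which helps to detect it. It also confines certain waves to very thin regions, which the observations may miss.

### 1.1. State of the Art

Consider first a function of three variables with $s$ derivatives in $L^1$, to be recovered in $L^p$ with $p\ge2$. For $s>3$, its own point values give the exponent $s/3-1+1/p$ [13]. Arbitrary linear measurements give the better exponent $s/3-1/2+1/p$. This is the theory of Gelfand widths due to Kashin and Gluskin; see [12, 17].

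For tomography, Alberti, Felisi, Santacesaria and Trapasso [1] recover a wavelet-sparse image from a number of Radon projections proportional to its sparsity, up to logarithms. Each projection is a whole function, and they ask what happens when the remaining variable is sampled too. Felisi [6] proves recovery guarantees for photoacoustic tomography with random detectors. Stefanov [15] determines sampling requirements under a band limit. Iosevich, Iosevich, Palsson and Yavicoli [10] show that propagation lowers a sufficient sample size for recovering a snapshot of the wave. We know of no matching upper and lower rates for the problem considered here.

Several of our tools are borrowed:

- The wave packet of Section 4 is Knapp's example, and its correction follows Whitney's telescoping of Taylor polynomials [18].
- Proposition 3 uses Maurey's empirical method [14] with relative errors, in the spirit of Haviv and Regev [8].
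- Proposition 4 combines the classical control variate method with stable least squares [3].
- Proposition 5 is a version of a maximal estimate of Kolasa and Wolff [11].
- Temporal filters were used to separate spatial scales by Zangerl and Haltmeier [19].

### 1.2. Contribution

We identify three obstructions to reconstruction. One comes from counting dimensions, one from wave packets, and one from the strong Huygens principle. They occur at frequencies $n^{1/3}$, $n^{1/2}$ and $n$. Our examples vanish exactly at the observation points, however clustered these are.

We then prove that these obstructions determine the optimal exponent in the energy and uniform norms (Proposition 1). In the energy norm, point values of the wave reach the exponent of arbitrary linear measurements exactly when $s\ge3$. In the uniform norm the threshold is $s=15/4$. The upper bounds use short time series at random locations, followed by a convex minimization.

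For $2<p<\infty$, our bounds also match unless $\frac{15}4-\frac7{2p}<s<\frac{15}4-\frac3{2p}$. In that interval we do not determine the exponent.

#### 1.2.1. Organization of the paper

Section 2 gathers notations and standard facts. Section 3 states the main result, and Section 4 proves the lower bounds. Section 5 contains three auxiliary estimates, from which Section 6 derives the upper bounds. Section 7 lists open questions.

## 2. Notations and background

### 2.1. Notations

**N.1.** We fix a ball $B\subset\mathbb R^3$, a duration $T>0$ and $s>3/2$. The wave speed is $1$, $\Box=\partial_t^2-\Delta$, $z=(x,t)$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The solution of $\Box w=0$ with real initial conditions $U=(u_0,v_0)$ is denoted by $w$.

**N.2.** The letters $\lambda,\mu$ range over $\{1,2,4,\dots\}$. The operators $P_\lambda$ are the usual radial inhomogeneous Littlewood–Paley projections. For $\lambda\ge2$ their symbols are supported in $\lambda/2\le|\xi|\le2\lambda$. We set
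$$f_\lambda=P_\lambda(\lambda u_0,\nabla u_0,v_0),\qquad \|U\|_s=\sup_\lambda\lambda^s\|f_\lambda\|_{L^1},\qquad \mathcal B_s=\{U:\|U\|_s\le1\}.$$
This is a norm for $B^{s+1}_{1,\infty}(\mathbb R^3)\times B^s_{1,\infty}(\mathbb R^3)$. For $U\in\mathcal B_s$, Young's inequality gives
$$\|f_\lambda\|_{L^p}\lesssim\lambda^{3-3/p-s}.\tag{2.1}$$
In particular $U\in H^1\times L^2$.

**N.3.** Errors are measured by $|U|_p=\|u_0\|_{W^{1,p}(B)}+\|v_0\|_{L^p(B)}$. The optimal error is
$$\mathcal E_n(s,p)=\inf_{z_1,\dots,z_n\in\mathbb R^3\times(0,T]}\ \inf_{\mathcal A}\ \sup_{U\in\mathcal B_s}\big|U-\mathcal A(w(z_1),\dots,w(z_n))\big|_p,$$
where $\mathcal A$ is an arbitrary map. A finite set of observation points is called a *design*.

**N.4.** We fix a small $\varepsilon>0$, take $n$ large, and let $R\in[n^\varepsilon,2n^\varepsilon)$ be a power of two. Constants in $\lesssim$ may depend on $s,p,B,T,\varepsilon$. We write $X\lessapprox Y$ for $X\lesssim R^CY$, with $C$ independent of $\varepsilon$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

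**N.5.** We set $\Pi_\mu(x,t)=(1+\mu\,||x|-t|)^{-A}$. The exponent $A$ can be taken as large as needed, and may decrease by a fixed amount from line to line. With this convention, for $a\ge0$ and $0\le t\le T$,
$$\langle x\rangle^{-a}\,\Pi_\mu(x-y,t)\lesssim\Pi_\mu(x-y,t)\,\langle y\rangle^{-a}.\tag{2.2}$$

### 2.2. Radial waves

If $g_0,g_1$ are radial Schwartz functions, the solution with initial conditions $(\mu^3g_0(\mu\,\cdot),\mu^4g_1(\mu\,\cdot))$ is
$$K(x,t)=\mu^2\,\frac{\psi(\mu(t-|x|))-\psi(\mu(t+|x|))}{|x|},\tag{2.3}$$
for a Schwartz function $\psi$ independent of $\mu$. Hence
$$|\partial^\gamma K(x,t)|\lesssim\mu^{2+|\gamma|}\Pi_\mu(x,t)\qquad\text{if }0\le t\le T\text{ and }|x|+t\gtrsim1.\tag{2.4}$$
Near $x=0$ this follows from the equivalent formula $K=-\frac{\mu^3}{2\pi}\int_{S^2}\psi'(\mu(t+\omega\cdot x))\,d\omega$.

Write $P_\mu=\tilde P_\mu P_\mu$, with a slightly wider projection $\tilde P_\mu$. Then
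$$w(x,t)=\sum_\mu\mu^{-1}\int K_\mu(x-y,t)\cdot f_\mu(y)\,dy,\tag{2.5}$$
where the components of $K_\mu$ have the form (2.3), and only finitely many profiles $\psi$ occur. For $U\in\mathcal B_s$ and $t\gtrsim1$, the terms are $O(\mu^{1-s})$. So $w$ is continuous for $t>0$, and the observations are well defined.

### 2.3. Standard inequalities

Besides Bernstein's inequality for sums of independent bounded variables, we use three facts.

**(F1)** If $\bar X$ is the mean of $M$ i.i.d. variables with values in $[0,1]$, then
$$\mathbb P\big(|\sqrt{\bar X}-\sqrt{\mathbb E\bar X}|>\delta\big)\le2e^{-M\delta^2}.$$
This follows from Hoeffding's relative entropy bound [7], since relative entropy dominates squared Hellinger distance.

**(F2)** Let $\nu$ be a probability measure, and let $V$ be a space of functions with $\|v\|_\infty^2\le D\|v\|_{L^2(\nu)}^2$ on $V$. Let $z_1,\dots,z_n$ be i.i.d. with law $\nu$. With probability at least $1-De^{-n/(8D)}$, we have $\frac1n\sum_iv(z_i)^2\ge\frac12\|v\|_{L^2(\nu)}^2$ for all $v\in V$ [3, 16].

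**(F3)** Let $\mathcal Y_l$ be the polynomials of degree at most $l$ on $S^2$. There are uniformly bounded linear maps $J_l:C(S^2)\to\mathcal Y_l$ with $\|g-J_lg\|_\infty\le C_Nl^{-N}\|g\|_{C^N}$ for all $N$ [4].

## 3. Optimal reconstruction rates

Define
$$\alpha_1=\frac s3-\frac12+\frac1p,\qquad\alpha_2=\frac s2-1+\frac1p,\qquad\alpha_3=s-3+\frac3p,\qquad\alpha_2^-=\alpha_2-\frac18+\frac1{4p}.$$

**Proposition 1 (Main result).** *Let $2\le p\le\infty$ and $s>3-3/p$.*

*(i) As $n\to\infty$,*
$$n^{-\min\{\alpha_1,\alpha_2,\alpha_3\}-o(1)}\le\mathcal E_n(s,p)\le n^{-\min\{\alpha_1,\alpha_2^-,\alpha_3\}+o(1)}.$$

*(ii) The two exponents agree if $p\in\{2,\infty\}$ or if $s\notin\big(\frac{15}4-\frac7{2p},\frac{15}4-\frac3{2p}\big)$. They never differ by more than $1/16$. In particular, up to factors $n^{o(1)}$,*
$$\mathcal E_n(s,2)=\begin{cases}n^{-(s-3/2)},&3/2<s\le2,\\ n^{-(s-1)/2},&2\le s\le3,\\ n^{-s/3},&s\ge3,\end{cases}\qquad\mathcal E_n(s,\infty)=\begin{cases}n^{-(s-3)},&3<s\le15/4,\\ n^{-(s/3-1/2)},&s\ge15/4.\end{cases}$$

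*(iii) For $p=2$ and any design of $n$ points, every affine map $\mathcal A$ has worst case error $\gtrsim n^{-(s/3-1/2)}$.*

Point (ii) follows from (i) by comparing exponents. Indeed, $\alpha_2^-\ge\alpha_1$ when $s\ge\frac{15}4-\frac3{2p}$, and $\alpha_2^-\ge\alpha_3$ when $s\le\frac{15}4-\frac7{2p}$. Moreover $\alpha_2^-=\frac34\alpha_1+\frac14\alpha_3-\frac1{4p}$, so the gap is at most $\min\{\frac18-\frac1{4p},\frac1{4p}\}\le\frac1{16}$.

Point (iii) covers the Kriging mean for any kernel chosen before the data are seen. The lower bound in (i) also covers kernels tuned on the data.

Both halves of (i) concern the quantity
$$\operatorname{rad}(Z)=\sup\{|U|_p:\ U\in\mathcal B_s,\ w=0\text{ on }Z\}.$$
If $w=0$ on $Z$, then $U$ and $-U$ give the same observations. Every method therefore has worst case error at least $\operatorname{rad}(Z)$.

Conversely, let $\tilde U$ minimize $\|\cdot\|_s$, within a factor two, among the initial conditions that fit the observations. For $U\in\mathcal B_s$ we have $\|U-\tilde U\|_s\le3$, so $|U-\tilde U|_p\le3\operatorname{rad}(Z)$. This is the variational form of Kriging, with $\|\cdot\|_s$ in place of the reproducing kernel norm.

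## 4. Waves that vanish on a design

### 4.1. Removing small observations exactly

A wave packet is very small away from its ray, but it need not vanish there. We must cancel the remaining values at a cost that is independent of the spacing of the design.

**Proposition 2.** *Let $q\ge1$ be an integer and let $Z\subset\mathbb R^4$ have at most $n$ points. Let $w$ be a smooth solution whose derivatives of order at most $q+1$ are bounded by $\eta$ within distance $1/n$ of $Z$. Then there is a smooth solution $w_1$ with*
$$w_1=w\text{ on }Z,\qquad\|w_1\|_{C^q(\mathbb R^4)}\le C_q\,n^{4q+1}\eta.$$

*Proof.* We build $w_1$ from plane waves. Put $\ell_\omega(z)=t-\omega\cdot x$ for $\omega\in S^2$.

*Step 1: choice of directions.* The powers $\ell_\omega^m$ span the homogeneous polynomial solutions of degree $m$. To see this, let such a solution $Q$ be orthogonal to all of them for the inner product $\langle P,Q\rangle=P(\partial)Q$. Then $Q$ vanishes on the light cone, so $Q=(t^2-|x|^2)Q_1$. Hence $\langle Q,Q\rangle=Q_1(\partial)\Box Q=0$.

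Fix finitely many directions that give this spanning property for every $m\le q$. The property persists, with uniformly bounded coefficients, when each direction moves in a small fixed cap.

For $z\ne0$, the set $\{\omega:|\ell_\omega(z)|\le\delta|z|\}$ has area $O(\delta)$. We can therefore choose one direction in each cap so that the corresponding forms $\ell_1,\dots,\ell_L$ satisfy
$$|\ell_l(z-z')|\ge cn^{-2}|z-z'|\qquad\text{for all }z,z'\in Z.\tag{4.1}$$

*Step 2: telescoping.* For $j\ge0$, join two points of $Z$ when their distance is at most $2^{-j}n^{-2}$. Call the connected components the clusters of level $j$. Their diameter is at most $2^{-j}/n$.

In each cluster $S$ pick a point $z_S$, and let $T_S$ be the Taylor polynomial of $w$ of degree $q$ at $z_S$. Each of its homogeneous parts about $z_S$ solves the wave equation. Put $D_S=T_S$ at level $0$. At level $j\ge1$ put $D_S=T_S-T_{S'}$, where $S'\supset S$ has level $j-1$.

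For large $j$ the clusters are singletons and $D_S=0$. Summing over clusters of all levels,
$$w(z)=\sum_{S\ni z}D_S(z)\qquad(z\in Z).$$
Taylor's formula gives $|\partial^\gamma D_S(z_S)|\lesssim\eta2^{-j(q+1-|\gamma|)}$ for $|\gamma|\le q$. By Step 1,
$$D_S(z)=\sum_lp_{S,l}(\ell_l(z-z_S)),$$
where the coefficient of degree $m$ of the polynomial $p_{S,l}$ is $O(\eta2^{-j(q+1-m)})$.

*Step 3: localization.* By (4.1), there is a smooth function $\chi_{S,l}$ on $\mathbb R$ that equals $1$ on $\ell_l(S)$ and $0$ on $\ell_l(Z\setminus S)$. It can be supported within distance $2^{-j}$ of $\ell_l(S)$, with $m$-th derivative $O((n^42^j)^m)$. Set
$$w_1(z)=\sum_{S,l}\chi_{S,l}(\ell_l(z))\,p_{S,l}(\ell_l(z-z_S)).$$
Each term is a plane wave, and $w_1=w$ on $Z$. By Leibniz' rule, a term of level $j$ has $C^q$ norm $O(\eta n^{4q}2^{-j})$. There are at most $Ln$ terms per level, which proves the bound. ∎

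### 4.2. Proof of the lower bounds in Proposition 1

Fix a design $Z=\{(x_i,t_i)\}_{i\le n}$ and a nonzero smooth function $\varphi$ supported in the unit ball. A *bump of radius $h$* is a pair $(0,\varphi((\cdot-y)/h))$ with $B(y,h)\subset B$. It satisfies
$$\|U\|_s\lesssim h^{3-s},\qquad|U|_p\asymp h^{3/p}.$$

*Counting dimensions.* Take $N=2n+2$ disjoint bumps of radius $h\asymp n^{-1/3}$. The coefficient vectors whose wave vanishes on $Z$ form a subspace of $\mathbb R^N$ of dimension at least $N/2$. Its orthogonal projector has a diagonal entry at least $1/2$. The corresponding column $c$ lies in the subspace and satisfies $\|c\|_{\ell^\infty}\ge1/2$ and $\|c\|_{\ell^1}\le\sqrt N$. Hence
$$\operatorname{rad}(Z)\gtrsim h^{s-3+3/p}N^{-1/2}\asymp n^{-\alpha_1}.$$

The same bumps prove (iii). The speeds reconstructed by an affine map lie in a subspace of $L^2(B)$ of dimension at most $N/2$. Among $N$ orthogonal functions, one lies at a distance from this subspace of at least $1/\sqrt2$ times its norm. After normalization in $\mathcal B_s$, its error is $\gtrsim h^{s-3/2}$.

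*The Huygens principle.* The $h$-neighbourhood of any sphere meets $B$ in volume $O(h)$. For $h=c/n$ with $c$ small, some bump of radius $h$ therefore avoids all the spheres $|x-x_i|=t_i$. By Kirchhoff's formula [5], its wave vanishes on $Z$. Hence $\operatorname{rad}(Z)\gtrsim n^{-\alpha_3}$.

*Wave packets.* Let $\Lambda=R^2\sqrt n$. Take a nonzero smooth function $a\ge0$ supported in $\{|\theta'|<1,\ 1<\theta_3<2\}$, where $\theta=(\theta',\theta_3)$. Set
$$\Psi(x,t)=\operatorname{Im}\int e^{i(x\cdot\xi-t|\xi|)}a(\theta)\,d\theta,\qquad\xi=(\sqrt\Lambda\,\theta',\Lambda\theta_3).$$
On the support of $a$, the function $|\xi|-\xi_3$ and all its $\theta$-derivatives are bounded uniformly in $\Lambda$. Integration by parts gives, for $|t|\le T+1$,
$$|\partial^\gamma\Psi(x,t)|\lesssim\Lambda^{|\gamma|}\big(1+\sqrt\Lambda\,|x'|+\Lambda|x_3-t|\big)^{-A}.\tag{4.2}$$

The points $y$ such that $\sqrt\Lambda\,|x_i'-y'|+\Lambda|x_{i,3}-y_3-t_i|\le R$ for some $i$ fill a volume $O(nR^3\Lambda^{-2})=o(1)$. Choose $y$ outside this set, in the ball concentric to $B$ of half the radius. Let $w(x,t)=\Psi(x-y,t)$.

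The initial conditions of $w$ have spectrum in $|\xi|\asymp\Lambda$, so (4.2) gives $\|U\|_s\lesssim\Lambda^{s-1}$. Also
$$\partial_t\Psi(x,0)=-\int|\xi|\cos(x\cdot\xi)\,a(\theta)\,d\theta,$$
which has size $\Lambda$ on a box of volume $\asymp\Lambda^{-2}$. Thus $|U|_p\gtrsim\Lambda^{1-2/p}$.

By (4.2), every derivative of $w$ is negligible within distance $1/n$ of $Z$. Proposition 2, with $q>s+2$, gives a solution $w_1$ of negligible $C^q$ norm such that $w-w_1=0$ on $Z$.

It remains to make the initial conditions integrable. By the pigeonhole principle, there is $\rho=O(n)$ such that $B\subset B(0,\rho)$ and no $|x_i|$ lies within $T+2$ of $\rho$. Multiply the initial conditions of $w-w_1$ by a smooth cutoff equal to $1$ on $B(0,\rho)$ and to $0$ outside $B(0,\rho+1)$.

By finite speed of propagation, the new wave still vanishes on $Z$. The cutoff is uniformly bounded on Besov spaces, and the part coming from $w_1$ is negligible in both norms. Hence
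$$\operatorname{rad}(Z)\gtrsim\Lambda^{2-2/p-s}=R^{-4\alpha_2}n^{-\alpha_2}.$$
Since $\varepsilon$ is arbitrary, the lower bound in (i) follows. ∎

**Remark 4.1.** The lower bound in (i) persists if each observation point is chosen deterministically from the previous values. Apply it to the design produced when all observed values are zero.

## 5. Three auxiliary estimates

### 5.1. Random sampling of convex combinations

In this subsection $\nu$ is a probability measure, and $\mathcal K$ is a set of at most $n^{C_0}$ measurable functions with values in $[-1,1]$. Constants may depend on $C_0$.

**Proposition 3.** *There are points $z_1,\dots,z_n$ with the following property. Let $g=\sum c_kk$ be a convex combination of elements of $\mathcal K$, and put $G=\sum c_k|k|$. If $|g(z_i)|\le1/n$ for all $i$, then, with the convention $0/0=0$,*
$$\int\frac{g^2}G\,d\nu\lesssim\frac{\log^3n}n.$$

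*Proof.* Let $k_\pm$ be the positive and negative parts of $k$, and put
$$h_c=\Big(\sum c_kk_+\Big)^{1/2}-\Big(\sum c_kk_-\Big)^{1/2}.$$
Then $g^2\le2Gh_c^2$ and $h_c^2\le|g|$.

For dyadic $\delta\in[n^{-1/2},1]$ let $M=\lceil16\delta^{-2}\log n\rceil$. At most $n^{C_0M}$ weight vectors $\tilde c$ are empirical distributions of $M$ elements of $\mathcal K$. A set of measure $u$ is missed by $n$ i.i.d. points with probability at most $e^{-nu}$. By a union bound, we can fix the $z_i$ so that, for all $\delta$ and $\tilde c$,
$$\{|h_{\tilde c}|>2\delta\}\text{ contains no }z_i\quad\Longrightarrow\quad\nu(|h_{\tilde c}|>2\delta)\lesssim\frac{\log^2n}{n\delta^2}.\tag{5.1}$$

Now let $c$ be as in the statement, and let $\tilde c$ be the empirical distribution of $M$ independent draws from $c$. By (F1), at each point the inequality $|h_{\tilde c}-h_c|\le\delta$ fails with probability at most $n^{-2}$. Some realization therefore satisfies it at every $z_i$, and also outside a set of measure $1/n$.

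Since $|h_c(z_i)|\le n^{-1/2}\le\delta$, the hypothesis of (5.1) holds for this realization. Therefore
$$\nu(|h_c|>3\delta)\lesssim\frac{\log^2n}{n\delta^2}.$$
Summing over $\delta$ gives $\int h_c^2\,d\nu\lesssim n^{-1}\log^3n$. ∎

**Proposition 4.** *Suppose that $\|k\|_{L^2(\nu)}\le\sigma$ for all $k\in\mathcal K$, where $\sigma^2\ge n^{-1}\log n$. Let $V$ be as in (F2), with $D=n/\log^2n$, and let $|H|\le1$. Let $z_1,\dots,z_{2n}$ be i.i.d. with law $\nu$. For large $n$, with probability at least $1-n^{-7}$, every $g\in V+\operatorname{conv}\mathcal K$ satisfies*
$$\Big|\int gH\,d\nu\Big|\lesssim\sigma\sqrt{\frac{\log n}n}+n\max_i|g(z_i)|.$$

*Proof.* Outside an event of probability $n^{-8}$, the first $n$ points satisfy the conclusion of (F2) and, by Bernstein's inequality, $\frac1n\sum_{i\le n}k(z_i)^2\lesssim\sigma^2$ for all $k\in\mathcal K$. Condition on such points.

Let $\mathcal Pg\in V$ be the least squares fit to $g$ at these points, and define
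$$Qg=\int(\mathcal Pg)H\,d\nu+\frac1n\sum_{i>n}\big((g-\mathcal Pg)H\big)(z_i).$$
This rule is linear and equals $\int gH\,d\nu$ on $V$. It also satisfies $|Qg|\lesssim\sqrt D\max_i|g(z_i)|$.

For $k\in\mathcal K$ we have $\|\mathcal Pk\|_{L^2(\nu)}\lesssim\sigma$, and hence $\|\mathcal Pk\|_\infty\lesssim\sqrt D\,\sigma$. Apply Bernstein's inequality to the last $n$ points. Outside an event of probability $n^{-8}$, for all $k\in\mathcal K$,
$$\Big|Qk-\int kH\,d\nu\Big|\lesssim\sigma\sqrt{\frac{\log n}n}+(1+\sqrt D\,\sigma)\frac{\log n}n\lesssim\sigma\sqrt{\frac{\log n}n}.$$
By linearity, this bound extends to $V+\operatorname{conv}\mathcal K$. ∎

### 5.2. Averages over thin spherical shells

**Proposition 5.** *For $T>1$ and $g\in L^2(\mathbb R^3)$,*
$$\int_1^T\sup_x\Big(\int\mu\,\Pi_\mu(x-y,t)\,|g(y)|\,dy\Big)dt\lesssim\sqrt{\log2\mu}\;\|g\|_{L^2}.$$

*Proof.* Let $d=|x-x'|>0$, and use the coordinates $b=|y-x|$ and $b'=|y-x'|$. The volume element is $2\pi d^{-1}bb'\,db\,db'$, on a subset of $\{|b-b'|\le d\}$. Hence
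$$\mu^2\int\Pi_\mu(x-y,t)\,\Pi_\mu(x'-y,t')\,dy\lesssim\frac1d\int_{-d}^d\frac{\mu\,du}{(1+\mu|u-t+t'|)^2}\lesssim\frac1{|t-t'|+1/\mu}.$$
For the last inequality, distinguish $d\ge|t-t'|/2$ from $d<|t-t'|/2$. The case $d=0$ follows by continuity.

Consequently, for every measurable choice of centres $x(t)$, the function $\int_1^T\mu\Pi_\mu(x(t)-\cdot,t)\,dt$ has squared $L^2$ norm $O(\log2\mu)$. The Cauchy–Schwarz inequality concludes the proof. ∎

## 6. Reconstruction from short time series

Fix an integer $r>s$. After a dilation of space and time, which changes $B$ to another ball and the norms by constant factors, we may assume $T\ge r+2$. Throughout this section $U\in\mathcal B_s$.

### 6.1. Filtered observations

Let $\delta_hw(x,t)=w(x,t+h)-w(x,t)$, and define
$$W_1=w,\qquad W_\lambda=\lambda\,\delta_{1/\lambda}^r\,w\quad(2\le\lambda\le n).$$
One value of $W_\lambda$ at a time $t\in[1,2]$ requires at most $r+1$ observations from a single sensor.

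#### 6.1.1. Decomposition into atoms

By (2.4) and (2.5), for $t\in[1,2]$,
$$W_\lambda(x,t)=\sum_\mu\int K_{\lambda\mu}(x-y,t)\cdot f_\mu(y)\,dy,\qquad|\partial^\gamma K_{\lambda\mu}|\lesssim\lambda\mu^{1+|\gamma|}\min(1,\mu/\lambda)^r\,\Pi_{\lambda\mu},\tag{6.1}$$
where $\Pi_{\lambda\mu}(x,t)=\sum_{j=0}^r\Pi_\mu(x,t+j/\lambda)$. Put
$$\kappa=\max(1,\mu/\lambda),\qquad a_{\lambda\mu}=C\lambda\mu\min(1,\mu/\lambda)^r\kappa^{1/2}.$$
Summing two geometric series gives
$$\sum_\mu a_{\lambda\mu}\mu^{-u}\lesssim\lambda^{2-u}\qquad(3/2<u\le r).\tag{6.2}$$

An *atom* of frequency $\mu$ and centre $y$ is a function $k(x,t)=a_{\lambda\mu}^{-1}\,e\cdot K_{\lambda\mu}(x-y,t)$, where $e\in\mathbb R^5$ is a unit vector. It satisfies $|k|\lesssim\kappa^{-1/2}\Pi_{\lambda\mu}(x-y,t)$. By (2.2), so does the *weighted atom* $\langle x\rangle^{-2s}\langle y\rangle^{2s}k$. We choose $C$ so that both are bounded by $1$.

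On $\{|x|\le n\}\times[1,2]$, each of these two families has a uniform $n^{-3}$-net of size $n^{O(1)}$, consisting of zero and members of the family. Indeed, atoms with $\mu>n^8$ or $|y|>2n$ are within $n^{-3}$ of zero. The others depend on $(y,e)$ with Lipschitz constant $n^{O(1)}$.

#### 6.1.2. Recovering one frequency band

Set $\Omega(W,\phi)=\int(\phi\,\partial_tW-W\partial_t\phi)\,dx$. If $W$ is a solution, then
$$\frac d{dt}\Omega(W,\phi)=-\int W\,\Box\phi\,dx.\tag{6.3}$$

Each component of $f_\lambda(y)$ equals $\Omega(w,\phi^0(\cdot-y,\cdot))$ for a solution $\phi^0$. This solution is either of the form (2.3) with $\mu=\lambda$, or $\lambda^{-1}$ times a spatial derivative of such a wave.

For $\lambda\ge2$, the profile of $\phi^0$ has spectrum in $1/2\le|\tau|\le2$, where $e^{-i\tau}\ne1$. We can therefore write $\phi^0=\delta_{-1/\lambda}^r\phi$, with $\phi$ of the same type. For $\lambda=1$ take $\phi=\phi^0$. Since $\Omega$ is constant in time on pairs of solutions, we obtain, componentwise,
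$$f_\lambda(y)=\lambda^{-1}\Omega(W_\lambda,\phi_y),\qquad\phi_y(x,t)=\phi(x-y,t),\tag{6.4}$$
and $\phi$ satisfies (2.4) with $\mu=\lambda$.

### 6.2. The energy estimate

Set $e_\lambda=\|\langle x\rangle^{-2s-4}f_\lambda\|_{L^2}$ and
$$\eta_\lambda=\begin{cases}\max(\lambda,n^{1/3})^{3-s}\,n^{-1},&\lambda\le\sqrt n,\ s>3,\\ n^{(1-s)/2},&\lambda\le\sqrt n,\ s\le3,\\ \lambda^{2-s}n^{-1/2},&\sqrt n\le\lambda\le n,\\ \lambda^{3/2-s},&\lambda\ge n.\end{cases}$$

**Proposition 6.** *There is a design of $O(n\log n)$ points such that, whenever $U\in\mathcal B_s$ and $w$ vanishes on the design, $e_\lambda\lessapprox\eta_\lambda$ for all $\lambda$.*

*Proof.* *Step 1: sampling.* Let $\nu$ be the probability measure proportional to $\langle x\rangle^{-4}dx\,dt$ on $\mathbb R^3\times[1,2]$. For each $\lambda\le n$, apply Proposition 3 to the net of weighted atoms, extended by zero for $|x|>n$. The design consists of the observations needed to evaluate $W_\lambda$ at the resulting points.

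Assume $U\ne0$ and put
$$b_\lambda=\sum_\mu a_{\lambda\mu}\|\langle x\rangle^{-2s}f_\mu\|_{L^1}\lesssim\lambda^{2-s}.$$
By (6.1), the function $g=\langle x\rangle^{-2s}W_\lambda/b_\lambda$ is an average of weighted atoms. Let $G\le1$ be the same average of their absolute values.

Replacing each atom by a nearest element of the net changes $g$ and $G$ by at most $1/n$ on $\{|x|\le n\}$. The region $\{|x|>n\}$ has measure $O(1/n)$. Proposition 3 therefore gives
$$\int\frac{g^2}{G+1/n}\,d\nu\lessapprox\frac1n.\tag{6.5}$$

*Step 2: an inequality between the $e_\lambda$.* Let $\chi(t)$ be smooth, equal to $1$ for $t\le1$ and to $0$ for $t\ge2$. By (6.3) and (6.4),
$$f_\lambda(y)=\lambda^{-1}\iint W_\lambda\,(2\chi'\partial_t\phi_y+\chi''\phi_y)\,dx\,dt.$$
At fixed $t$ this is a convolution. Its kernel has bounded Fourier transform and is $O(|x|^{-A})$ for $|x|\ge3$, uniformly in $\lambda$ and $t$. Splitting it into a compactly supported part and a tail shows that it is bounded on polynomially weighted $L^2$ spaces. Thus
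$$e_\lambda\lesssim b_\lambda\int_1^2\|\langle x\rangle^{-4}g(\cdot,t)\|_{L^2}\,dt.$$
By the Cauchy–Schwarz inequality and (6.5),
$$e_\lambda^2\lessapprox\frac{b_\lambda^2}n\int_1^2\sup_x\ \langle x\rangle^{-4}\big(G(x,t)+1/n\big)\,dt.\tag{6.6}$$

Using $G\le1$, we get $e_\lambda\lessapprox\lambda^{2-s}n^{-1/2}$. Together with (2.1), this proves the proposition for $\lambda\ge\sqrt n$. It also proves it for all $\lambda$ when $s\le2$.

For the remaining cases, we bound $b_\lambda G$ in (6.6) using (6.1), (2.2) and Proposition 5. This gives
$$e_\lambda^2\lessapprox\frac{\lambda b_\lambda}n\sum_\mu\min(1,\mu/\lambda)^r\sqrt{\log2\mu}\;e_\mu+\frac{b_\lambda^2}{n^2}.\tag{6.7}$$

*Step 3: absorption.* Let $s>2$ and $\lambda\le\sqrt n$. Put $\Gamma=\max(1,\sup_\mu e_\mu/\eta_\mu)$, which is finite by (2.1).

The sequence $\eta_\mu$ is nonincreasing and decays geometrically beyond $n$, while $\mu^s\eta_\mu$ is nondecreasing. The sum in (6.7) is therefore $\lessapprox\Gamma\eta_\lambda$. We claim that
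$$\lambda b_\lambda/n\lesssim\Gamma^\theta\eta_\lambda,\qquad\theta=\max(0,1-3/s)<1.\tag{6.8}$$

This follows from $b_\lambda\lesssim\lambda^{2-s}$, unless $s>3$ and $\lambda<n^{1/3}$. In that case $2s/\theta\ge2s+6$. Since $\langle x\rangle^{-2}\in L^2$, Hölder's inequality gives
$$\|\langle x\rangle^{-2s}f_\mu\|_{L^1}\le\|f_\mu\|_{L^1}^{3/s}\,\|\langle x\rangle^{-2s/\theta}f_\mu\|_{L^1}^\theta\lesssim\mu^{-3}e_\mu^\theta\le\mu^{-3}(\Gamma n^{-s/3})^\theta.$$
Then (6.2), with $u=3$, yields (6.8).

Inserting these bounds in (6.7) gives $e_\lambda^2\lessapprox\Gamma^{1+\theta}\eta_\lambda^2$. Combined with Step 2, this shows that $\Gamma^2\lessapprox\Gamma^{1+\theta}$. Hence $\Gamma\lessapprox1$. ∎

### 6.3. The uniform estimate

Converting Proposition 6 into a uniform bound is not sharp for $7/2<s<9/2$. We obtain a better bound by placing sensors near a sphere and integrating the contribution of nearby atoms almost exactly. The exponent $3/4$ below is the one known from spherical cap discrepancy [2].

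**Proposition 7.** *Let $n^{1/3}\le\lambda\le n$. There is a design of $O(n)$ points such that, whenever $U\in\mathcal B_s$ and $w$ vanishes on the design,*
$$\|f_\lambda\|_{L^\infty(B)}\lessapprox\lambda^{3-s}(\lambda/n)^{3/4}.$$

*Proof.* By translation and a finite covering, we may assume $B=B(0,1/4)$. Put $m=n/\lambda$. Let $\nu$ be the law of $(x,t)$, where $x=(3/2+\zeta/\lambda)\omega$ and $(\omega,\zeta,t)$ is uniform on $S^2\times[0,1]\times[1,2]$. We evaluate $W_\lambda$ at $2n$ i.i.d. points of law $\nu$. Fix $y\in B$ and one component of $f_\lambda$.

*Step 1: a formula on the sensor layer.* Let $\chi(x)=\chi_0(\lambda(|x|-3/2))$, where $\chi_0$ is smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Integrate (6.3) for the pair $(W_\lambda,\chi\phi_y)$ over $0\le t\le2$.

By (2.4), three contributions are negligible: that of $(1-\chi)\phi_y$ at $t=0$, that of $\chi\phi_y$ at $t=2$, and that of $\Box(\chi\phi_y)$ for $t\le1$. Moreover, $\Box(\chi\phi_y)$ is supported in the sensor layer, which has thickness $1/\lambda$. There it is $O(\lambda^4\Pi_\lambda(x-y,t))$.

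Put $\tau=\lambda(t-|x-y|)/R$ and $\Sigma=\{|\tau|\le1\}$. Outside $\Sigma$, the factor $\Pi_\lambda$ is negligible. By (6.4), up to a negligible error,
$$f_\lambda(y)=C\lambda^2\int_\Sigma W_\lambda H\,d\nu,\tag{6.9}$$
where $|H|\le1$ and $H$ does not depend on $U$.

We have $\nu(\Sigma)=2R/\lambda$. Conditionally on $\Sigma$, the coordinates $(\omega,\zeta,\tau)$ are uniform on $S^2\times[0,1]\times[-1,1]$.

For an atom of frequency $\mu$ and centre $y'$, put $d=1+\mu|y-y'|$. Call the atom *near* if $\kappa d\le\sqrt m/R^4$, and *far* otherwise.

*Step 2: near atoms almost lie in a small space.* On $\Sigma$, the derivatives of order $N$ of an atom in $(\zeta,\tau)$ are $O((R\kappa)^N)$, by (6.1).

Its derivatives of order $N$ in $\omega$ are $O(d^N)$. If $|y-y'|\ge1/2$, this again follows from (6.1). Otherwise we use the explicit form (2.3) and the identity
$$t-|x-y'|=|x-y|-|x-y'|+R\tau/\lambda.$$
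All $x$-derivatives of the right side are $O(|y-y'|)$, which controls the first term of (2.3). The second term and its derivatives decay faster than any power of $\mu$. For $\mu<\lambda$, time differencing multiplies the Schwartz seminorms of the profile by $O((\mu/\lambda)^r)$, as the normalization of the atom requires.

Fix $N>3/\varepsilon$. Let $Q_j$ be the piecewise polynomials of degree at most $N$ on the regular $2^j\times2^j$ partition of the $(\zeta,\tau)$ rectangle. Put
$$l_j=\frac{\sqrt m}{2^jR},\qquad V=\sum_{j\ge0,\ l_j\ge1}\mathcal Y_{l_j}\otimes Q_j,$$
and extend these functions by zero outside $\Sigma$.

For a near atom, choose $2^j=\kappa R^2$, so that $l_j\ge Rd$. Taylor approximation in $(\zeta,\tau)$ and (F3) in $\omega$ show that, on $\Sigma$, the atom lies within $O(R^{-N})=O(n^{-3})$ of $V$ in uniform norm.

The spaces $Q_j$ increase and the spaces $\mathcal Y_{l_j}$ decrease. Hence $V$ is the orthogonal sum of the spaces $\mathcal Y_{l_j}\otimes(Q_j\ominus Q_{j-1})$, with $Q_{-1}=\{0\}$. For the conditional measure on $\Sigma$, the diagonal of its reproducing kernel is thus
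$$\lesssim\sum_jl_j^24^j\lesssim mR^{-2}\log n.$$
It follows that $\|v\|_\infty^2\lesssim nR^{-3}\log n\,\|v\|_{L^2(\nu)}^2$ on $V$. For large $n$, the space $V$ satisfies the hypothesis of Proposition 4.

*Step 3: far atoms have small variance.* On $\Sigma$, an atom is negligible unless
$$\big||x-y|-|x-y'|\big|\le\delta,\qquad\delta=3R/\min(\lambda,\mu).$$
For each $\zeta$, the set of such $\omega$ has area $O(\delta/|y-y'|)$. Indeed, if $\delta\le1$, the condition confines $x$ to a slab of that width around the bisector plane of $y$ and $y'$. If $\delta>1$, the set is empty unless $|y-y'|\le5\delta$.

For fixed $x$, the integral of $\Pi_{\lambda\mu}^2$ over the times in $\Sigma$ is $O(R/\max(\lambda,\mu))$. Up to a negligible term, a far atom therefore satisfies
$$\int_\Sigma k^2\,d\nu\lesssim\frac{R^2}{\lambda\kappa d}\le\frac{R^6}{\lambda\sqrt m}.$$
We take $\sigma^2=CR^6/(\lambda\sqrt m)$, which exceeds $n^{-1}\log n$.

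*Step 4: conclusion.* Let $\mathcal K$ consist of zero and the far atoms of the net, multiplied by $\mathbb 1_\Sigma$. By (6.1), (6.2) and Step 2, the function $c\lambda^{s-2}W_\lambda\mathbb 1_\Sigma$ lies within $O(n^{-3})$ of $V+\operatorname{conv}\mathcal K$, for a small constant $c>0$. It vanishes at the sample points whenever $w$ vanishes on the design.

Apply Proposition 4 and (6.9). With probability at least $1-n^{-7}$, simultaneously for all such $U$,
$$|f_\lambda(y)|\lessapprox\lambda^{4-s}(\lambda\sqrt m)^{-1/2}n^{-1/2}=\lambda^{3-s}m^{-3/4}.$$
Take a union bound over the five components and over an $n^{-2}$-net of $B$ with $O(n^6)$ points. Since $\|\nabla f_\lambda\|_\infty\lesssim\lambda^{4-s}$, the estimate extends to all of $B$. ∎

### 6.4. Proof of the upper bound in Proposition 1

Let $Z$ be the union of the designs of Propositions 6 and 7. It has $O(n\log n)$ points. Suppose that $U\in\mathcal B_s$ and $w=0$ on $Z$. We use
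$$|U|_p\lesssim\sum_\lambda\|f_\lambda\|_{L^p(B)},\qquad\|f_\lambda\|_{L^p(B)}\lesssim e_\lambda^{2/p}\,\|f_\lambda\|_{L^\infty(B)}^{1-2/p}.$$
For $\lambda\le n^{1/3}$, the identity $f_\lambda=\tilde P_\lambda f_\lambda$ gives $\|f_\lambda\|_{L^\infty(B)}\lesssim n^{1/2}e_\lambda$. Propositions 6 and 7 then give the following bounds, in the sense of $\lessapprox$.

| Frequency | $L^2(B)$ | $L^\infty(B)$ | $L^p(B)$ |
|---|---|---|---|
| $\lambda\le n^{1/3}$, if $s>3$ | $n^{-s/3}$ | $n^{1/2-s/3}$ | $n^{-\alpha_1}$ |
| $\lambda\asymp\sqrt n$, and all $\lambda\le\sqrt n$ if $s\le3$ | $n^{(1-s)/2}$ | $n^{9/8-s/2}$ | $n^{-\alpha_2^-}$ |
| $\lambda\asymp n$ | $n^{3/2-s}$ | $n^{3-s}$ | $n^{-\alpha_3}$ |

Between consecutive rows, the $L^p$ bound is a power of $\lambda$, so it is largest at an endpoint. By (2.1), the frequencies $\lambda>n$ contribute $O(n^{-\alpha_3})$ in total, since $\alpha_3>0$. Therefore
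$$\operatorname{rad}(Z)\lessapprox n^{-\min\{\alpha_1,\alpha_2^-,\alpha_3\}}.$$
Replacing $n$ by $cn/\log n$ and letting $\varepsilon\to0$ completes the proof. ∎

**Remark 6.1.** For integer $s$, Proposition 1 also holds for the unit ball of $W^{s+1,1}\times W^{s,1}$. This space embeds in the Besov space of N.2, and the examples of Section 4 obey the same bounds in its norm.

## 7. Conclusion and perspectives

For initial conditions with $L^1$ smoothness, Proposition 1 measures how far the reconstruction of [9] can be improved in the worst case. In the energy norm, nonlinear interpolation beats every fixed kernel by a power of $n$. The gain is at least $n^{1/2-o(1)}$ when $s\ge3$. The three examples of Section 4 rule out any better exponent, in both the energy and the uniform norm.

The main case left open is the interval of $s$ in Proposition 1(ii), for $2<p<\infty$. The gap between our bounds is largest at $(s,p)=(3,4)$, where all three obstructions give the exponent $3/4$. Our upper bounds also assume exact observations and freely placed sensors. The rates under random noise, or with all sensors on a prescribed surface, are not determined here.
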